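# Metric Learning from Few Positives: Generalization Below the Stability Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLFP algorithm of Viola et al. (2020) learns a Mahalanobis matrix from imbalanced data by minimizing a regularized triplet hinge loss. Bounds obtained from uniform stability, including theirs, contain the stability parameter $\beta$. For bounded features in dimension $d$, with $n$ positives and normalized training risk at most $\rho$, we show that up to logarithms $\beta$ can be replaced by $\beta d^2/n+(\beta\rho^2d^2/n)^{1/3}$. It can also be replaced by $d^{3/2}/n+(\rho d^{3/2}/n)^{1/2}$, which needs no regularization.

We also prove lower bounds for MLFP itself. Suppose that the regularization is positive, $n$ and $d$ exceed a constant, the hinge margin is small relative to the squared data radius, $\rho\le1$, and the failure probability lies in $[e^{-n},e^{-27}]$. Then our bound is optimal in the worst case up to a factor $O(\ln n)$, and its version without $\rho$ is optimal up to a constant.

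## 1 Introduction and Notations

A labeled example is a pair $z=(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le K$ and $y\in\{-1,1\}$. The training set $S$ consists of $m$ independent draws from a distribution $\mathcal D$. It has $n=m_+\ge2$ positives and $m_-\ge n$ negatives, and we put $\alpha=n/m$. Except in Corollary 1, probabilities are conditional on the labels.

Let $d_M(x,x')^2=(x-x')^TM(x-x')$, and let $b=1-c\ge0$ be the hinge margin. For a triplet with $y_i=y_j\ne y_k$, the losses are

- $\ell_{FN}=[\,b+d_M(x_i,x_j)^2-\|x_i-x_k\|^2\,]_+$ if $y_i=1$,
- $\ell_{FP}=[\,b+\|x_i-x_j\|^2-d_M(x_i,x_k)^2\,]_+$ if $y_i=-1$.

Given $\mu\ge0$, MLFP returns a solution $\hat M$ of

$$\min_{M\in\mathcal M}\ R_S(M)+\mu\|M-I\|_F^2,\qquad R_S=\frac1{m^3}\Big((1-\alpha)\sum\ell_{FN}+\alpha\sum\ell_{FP}\Big).\tag{1}$$

Here $\mathcal M=\{M:0\preceq M\preceq I\}$, and the sums run over all triplets of the relevant type, including those with $i=j$.

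The risk $R_S$ becomes small merely because positives are rare, so we normalize it. Define

$$L(M)=\frac{\mathbb E\,\ell_{FN}+\mathbb E\,\ell_{FP}}{4K^2},$$

where the three points are drawn independently from their respective classes. Let $L_S$ be the same quantity for the empirical class distributions. Counting triplets gives $R_S=\omega L_S$ with $\omega=4K^2\alpha^2(1-\alpha)^2$. We set

$$\lambda=\frac\mu\omega,\qquad\beta=\frac1{\lambda n},\qquad F=L+\lambda\|M-I\|_F^2,\qquad F_S=L_S+\lambda\|M-I\|_F^2 .$$

Problem (1) minimizes $F_S$, and its uniform stability on this scale is $O(\beta)$.

For $\delta\le1/e$, write $\xi=\ln(1/\delta)$. Put $D=d^2\ln(e+n/d^2)$ and

$$\Psi(\rho)=\min\left\{1,\ \ \beta,\ \ \sqrt{\frac dn},\ \ \frac{\beta D}n+\Big(\frac{\beta\rho^2D}n\Big)^{1/3},\ \ \frac{\sqrt{dD}}n+\Big(\frac{\rho\sqrt{dD}}n\Big)^{1/2}\right\}.\tag{2}$$

When $\mu=0$, the entries containing $\beta$ are dropped. Our main result, Theorem 1, bounds the generalization gap at training risk at most $\rho$ by a constant times $\Psi(\rho)+\sqrt{\rho\xi/n}+\xi/n$. Theorem 2 gives the lower bounds.

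The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. The $\varepsilon_i$ are independent uniform signs. For matrices, $\|\cdot\|$ is the operator norm.

## 2 Generalization Guarantees

We first review the available bounds. We then control the deviations of the risk on small sets of matrices, and finally show that $\hat M$ lies in such a set.

### 2.1 Uniform Stability and Earlier Bounds

The main bound of Viola et al. (2020, Theorem 3 of the supplement) follows the method of Bousquet and Elisseeff (2002). It bounds the true risk by

$$R_S+\frac{2\kappa}m+(2\kappa+2\gamma)\sqrt{\frac{\ln(2/\delta)}{2m}},\qquad\kappa\asymp\frac{K^4}\mu,\quad\gamma\asymp b+K^2 .$$

The table puts this bound and the closest alternatives on the scale of $L$, for $b\lesssim K^2$.

| Source | Order of the gap |
|---|---|
| Viola et al. (2020) | $\alpha^{-7/2}\beta\sqrt{n\xi}+\alpha^{-3/2}\sqrt{\xi/n}$ |
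| Chen et al. (2023), stable triplet learning | $\beta\xi\ln m+\sqrt{\xi/n}$ |
| Nguyen-Cung and Nguyen (2026a,b), stable learning with pointwise losses | $\beta\xi+\sqrt{\rho\xi/n}+\xi/n$ |
| Verma and Branson (2015); see also Cao et al. (2016) | $\sqrt{d\xi/n}$ |
| Pseudo-dimension (Haussler, 1992), up to logarithms | $d^2/n+\sqrt{\rho d^2/n}$ |
| **Theorem 1** | $\Psi(\rho)+\sqrt{\rho\xi/n}+\xi/n$ |

The term $\beta\xi$ cannot be improved for general stable algorithms (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). For MLFP we remove the factor $\xi$ and go below $\beta$.

The main novelty is the last two entries of (2), together with the lower bounds. For example, take $n=d^3$, $\beta=1/d$, $\rho=0$ and fixed confidence. None of the earlier rows gives better than $n^{-1/3}$. We obtain $n^{-2/3}\ln n$, and Theorem 2 shows that the exponent $2/3$ is right.

The proof borrows several ideas:

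- Localization for regularized linear problems is due to Sridharan et al. (2008).
- Offset Rademacher averages come from Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).
- An entropy integral without a square root, as in Lemma 1, is used by Doron-Arad et al. (2026) for realizable online regression.
- The reduction to independent triplets is Hoeffding's (1963).

### 2.2 Preliminary Results

We use three classical inequalities.

**Proposition 1.**

(i) (Bousquet's inequality; Boucheron et al., 2013, Theorem 12.5.) Let $Z_1,\dots,Z_N$ be i.i.d. Let $T=\sup_f\sum_if(Z_i)$, over a countable class of centered functions with $|f|\le1$ and variance at most $\sigma^2$. For $\theta\ge0$,
$$\ln\mathbb Ee^{\theta(T-\mathbb ET)}\le(N\sigma^2+2\mathbb ET)(e^\theta-1-\theta).$$

(ii) (Šidák, 1967.) A centered Gaussian vector $(g_i)$ satisfies $\mathbb P(\max_i|g_i|\le a)\ge\prod_i\mathbb P(|g_i|\le a)$.

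(iii) (Contraction; Ledoux and Talagrand, 1991.) If the $\phi_i$ are 1-Lipschitz, then $\mathbb E\sup_t\sum_i\varepsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i$, where $t$ ranges over any bounded set.

In the next two lemmas, $p=d^2$ and $k=\ln(e+n/p)$, so that $D=pk$. We fix $B>0$ and vectors $U_1,\dots,U_N\in\mathbb R^p$ of norm at most 1, with $N\le n$.

Put $\|w\|_U=\max_i|\langle w,U_i\rangle|$ and $\tau_j=2^jB\sqrt{k/p}$ for $j\in\mathbb Z$. Let $H_j$ be the logarithm of the least number of $\|\cdot\|_U$-balls of radius $\tau_j$ that cover the Euclidean ball of radius $B$.

**Lemma 1.** $\sum_{j\in\mathbb Z}\tau_jH_j\le38B\sqrt D$.

*Proof.* For $j\ge0$ we adapt the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Let $Q=\{\|w\|_U\le\tau_j/2\}$, and let $g\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\tau_j^2/(8(k+2j))$. By Proposition 1(ii) and $e^k\ge\max\{e,n/p\}$,

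$$\mathbb P(g\in Q)\ge(1-e^{-k-2j})^n\ge\exp(-2p\,4^{-j}).$$

Since $Q$ is symmetric, $\mathbb P(g\in w+Q)\ge e^{-B^2/(2\sigma^2)}\,\mathbb P(g\in Q)$ whenever $\|w\|\le B$. Moreover, $B^2/(2\sigma^2)\le(4+8j)p\,4^{-j}$.

Points at mutual distance greater than $\tau_j$ give disjoint translates of $Q$, and a maximal family of such points is a cover. Hence

$$H_j\le(6+8j)\,p\,4^{-j}\qquad(j\ge0).$$

For any seminorm on $\mathbb R^p$, a ball is covered by $5^p$ balls of half its radius. Thus $H_{-j}\le(6+2j)p$ for $j\ge1$. The two ranges contribute at most $28p\tau_0$ and $10p\tau_0$, and $p\tau_0=B\sqrt D$. ∎

The next lemma splits a hinge into nonnegative increments. Because they are nonnegative, one linear offset pays for all scales at once.

**Lemma 2.** Let $f_i(w)=a_i+\langle w,U_i\rangle$, with arbitrary real numbers $a_i$. For every $\eta>0$,

$$\mathbb E\sup_{\|w\|\le B}\sum_{i=1}^N(\varepsilon_i-\eta)[f_i(w)]_+\le\frac{228\,B\sqrt D}\eta .$$

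*Proof.* For $h\in[0,a]^N$ and $\theta=2\eta/a$,

$$\mathbb E\exp\Big(\theta\sum_i(\varepsilon_i-\eta)h_i\Big)\le\exp\sum_i\Big(\frac{\theta^2h_i^2}2-\theta\eta h_i\Big)\le1 .$$

Every finite set $\mathcal H\subset[0,a]^N$ therefore satisfies

$$\mathbb E\max_{h\in\mathcal H}\sum_i(\varepsilon_i-\eta)h_i\le\frac{a\ln|\mathcal H|}{2\eta}.\tag{3}$$

Choose $J$ with $\tau_J\ge B$ and put $\pi_Jw=0$. For $j<J$, let $\pi_jw$ be a center of a minimal cover that lies within distance $\tau_j$ of $w$. Define $g_{j,i}(w)=[f_i(\pi_jw)-3\tau_j]_+$. We have

$$f_i(w)-8\tau_j\le f_i(\pi_{j+1}w)-3\tau_{j+1}\le f_i(w)-4\tau_j\le f_i(\pi_jw)-3\tau_j\le f_i(w)-2\tau_j .$$

It follows that $0\le g_{j,i}-g_{j+1,i}\le6\tau_j$ and

$$[f_i(w)]_+=g_{J,i}+\sum_{j<J}\big(g_{j,i}(w)-g_{j+1,i}(w)\big).$$

The vector $g_J$ is nonnegative and does not depend on $w$, so its expected contribution is at most 0. The vector $g_j-g_{j+1}$ takes at most $e^{2H_j}$ values, so by (3) it contributes at most $6\tau_jH_j/\eta$. Lemma 1 bounds the sum. ∎

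### 2.3 Generalization Bound

For the proof of Theorem 1 we may assume $b\le4K^2$. Indeed, for larger $b$ no hinge is ever clipped. Lowering $b$ to $4K^2$ then subtracts a constant from each loss, which preserves the minimizers and $L-L_S$, and decreases $L_S$.

Under this assumption, each of $\ell_{FN}/(4K^2)$ and $\ell_{FP}/(4K^2)$, evaluated at a triplet $Z$, has the form

$$h_M(Z)=[a(Z)+\langle M,U(Z)\rangle]_+\in[0,2],\qquad\|U(Z)\|_F\le1 .$$

**Lemma 3.** Assume $b\le4K^2$. Let $W\subset\mathcal M$ be a fixed nonempty set, contained in a Frobenius ball of radius $B$, on which $L\le r$. For $\xi\ge1$, with probability at least $1-4e^{-\xi}$,

$$\sup_W|L-L_S|\le C\Big(E(B,r)+\sqrt{\frac{r\xi}n}+\frac\xi n\Big),$$

where

$$E(B,r)=\min\Big\{\frac B{\sqrt n},\ \frac{B\sqrt D}n+\Big(\frac{rB\sqrt D}n\Big)^{1/2}\Big\}.$$

*Proof.* Fix one of the two losses and a sign $s\in\{-1,1\}$. Put $N=\lfloor n/2\rfloor$. Let $P$ be the law of a triplet of the chosen type, and let $P_N$ be the empirical law of $N$ independent triplets. Set $X=\sup_Ws(P_N-P)h_M$.

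*Expectation.* Symmetrization and contraction give $0\le\mathbb EX\le2B/\sqrt N$. For a second bound, take $0<\eta\le1/2$ and put

$$Y=\sup_W\big\{s(P_N-P)h_M-\eta(P_N+P)h_M\big\}.$$

The expression in braces equals $(1-s\eta)\,s(P_N-P)h_M-2\eta Ph_M$. Hence $(1-s\eta)X\le Y+2\eta r$.

By Jensen's inequality we may replace $P$ in $Y$ by an independent copy of $P_N$. We then exchange corresponding triplets of the two samples at random, which leaves the offset unchanged. Together with Lemma 2, this gives

$$\mathbb EY\le\frac2N\,\mathbb E\sup_W\sum_i(\varepsilon_i-\eta)h_M(Z_i)\le\frac{456B\sqrt D}{\eta N}.$$

Optimizing over $\eta$ yields $\mathbb EX\le C\,E(B,r)$.

*Concentration.* Removing the triplets with $i=j$ changes the training average of $h_M$ by at most $2/n$. Let $\bar X$ be defined like $X$, with the average over the remaining triplets in place of $P_N$.

Permute each class at random and form $N$ disjoint triplets in a fixed way. This is possible for either loss because $m_-\ge n$. Averaging over the permutations recovers the average over all triplets with $i\ne j$. Thus $\mathbb Ee^{u\bar X}\le\mathbb Ee^{uX}$ for $u\ge0$, by Jensen's inequality.

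Apply Proposition 1(i) to the functions $s(h_M-Ph_M)/2$, for $M$ in a countable dense subset of $W$. Their variances are at most $r$. For $0<\theta\le1$ we have $e^\theta-1-\theta\le\theta^2$. Markov's inequality then gives, with probability at least $1-e^{-\xi}$,

$$\frac N2\bar X\le\frac{3N}2\,\mathbb EX+\theta Nr+\frac\xi\theta .$$

Choose $\theta=\min\{1,\sqrt{\xi/(Nr)}\}$ and take a union bound over the two losses and the two signs. ∎

We can now prove the main result. The minimizer of $F$ over $\mathcal M$ need not have small risk, so we localize around minimizers of $F$ over sublevel sets of $L$.

**Theorem 1.** Let $2\le n\le m_-$, $\mu\ge0$, $b\ge0$ and $\delta\le1/e$, and assume $\|x\|\le K$.

(i) Fix $\rho\ge0$. With probability at least $1-\delta$, every solution $\hat M$ of (1) with $L_S(\hat M)\le\rho$ satisfies

$$|L(\hat M)-L_S(\hat M)|\le C\Big(\Psi(\rho)+\sqrt{\frac{\rho\xi}n}+\frac\xi n\Big).$$

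(ii) With probability at least $1-\delta$, every solution satisfies

$$|L(\hat M)-L_S(\hat M)|\le C\Big(\min\Big\{1,\beta,\sqrt{\frac dn}\Big\}+\sqrt{\frac\xi n}\Big).$$

*Proof.* After the reduction to $b\le4K^2$, both risks lie in $[0,4]$. Part (ii) is then trivial if $\xi>n$, and otherwise follows from (i) with $\rho=4$. Part (i) is trivial if $\Psi:=\Psi(\rho)=1$, so assume $\Psi<1$.

For a large constant $C_0$ and $j\ge0$, define

$$G_j=2^jC_0\Big(\Psi+\sqrt{\frac{\rho\xi}n}+\frac\xi n\Big),\qquad r_j=\rho+2G_j,\qquad B_j=\min\{\sqrt d,\sqrt{\beta nG_j}\},$$

with $B_j=\sqrt d$ if $\mu=0$. The set $\mathcal M_j=\{M\in\mathcal M:L(M)\le r_j\}$ is convex and compact. When it is nonempty, let $M_j$ minimize $F$ on it, and put

$$W_j=\{M\in\mathcal M_j:\|M-M_j\|_F\le B_j\}.$$

These sets do not depend on the sampled features.

*Step 1: deviations on $W_j$.* Apply Lemma 3 to each $W_j$ with $\xi_j=\xi+j+2$. The failure probabilities sum to less than $\delta$. Since $\xi_j\le3\cdot2^j\xi$,

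$$\frac{\xi_j}n\le\frac{3G_j}{C_0},\qquad\frac{r_j\xi_j}n\le\frac{9G_j^2}{C_0}.$$

To bound $E(B_j,r_j)$, recall that $\Psi\le G_j/C_0$ and put $a=B_j\sqrt D/n$. We distinguish cases according to the entry that attains the minimum in (2).

- Second entry: $B_j/\sqrt n\le\sqrt{\Psi G_j}$.
- Third entry: $B_j/\sqrt n\le\Psi$.
- Fourth entry: $a\le\sqrt{G_j\beta D/n}$, so $a\le\sqrt{G_j\Psi}$ and $\rho a\le\sqrt{G_j\Psi^3}$.
- Fifth entry: $a\le\sqrt{dD}/n$, so $a\le\Psi$ and $\rho a\le\Psi^2$.

In the last two cases we use $E(B_j,r_j)\le a+\sqrt{\rho a+2G_ja}$. In all four cases, $E(B_j,r_j)\le3C_0^{-1/4}G_j$. For $C_0$ large enough, we conclude that with probability at least $1-\delta$,

$$\sup_{W_j}|L-L_S|<G_j/2\quad\text{for every }j\text{ with }\mathcal M_j\ne\emptyset.\tag{4}$$

*Step 2: locating $\hat M$.* Assume (4). Suppose that a solution has $L_S(\hat M)\le\rho$ and a gap larger than $G_0$. Choose $j$ with

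$$G_j<|L(\hat M)-L_S(\hat M)|\le2G_j .$$

Then $\hat M\in\mathcal M_j$, while (4) shows that $\hat M\notin W_j$. Thus $\|\hat M-M_j\|_F>B_j$. The Frobenius diameter of $\mathcal M$ is $\sqrt d$, so $B_j<\sqrt d$ and $\lambda B_j^2=G_j$.

Let $\tilde M\in W_j$ be the point of the segment $[M_j,\hat M]$ at distance $B_j$ from $M_j$. Convexity of $F_S$ gives $F_S(\tilde M)\le F_S(M_j)$. Strong convexity of $F$ and optimality of $M_j$ on $\mathcal M_j$ give $F(\tilde M)-F(M_j)\ge\lambda B_j^2$. Combining the two,

$$G_j\le(L-L_S)(\tilde M)-(L-L_S)(M_j),$$

which contradicts (4). ∎

The level $\rho$ can also be chosen after seeing the data. Apply (i) at each level $\rho=2^j/n$, $j\ge0$, with $\delta/(j+2)^2$ in place of $\delta$, and use the first level that is at least $L_S(\hat M)$.

We now return to the original scale. Let $\pi=\mathbb P(y=1)$. The mean of the weighted loss of (1) over three fresh draws from $\mathcal D$ is

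$$R(M)=(1-\alpha)\pi^2(1-\pi)\,\mathbb E\ell_{FN}+\alpha\pi(1-\pi)^2\,\mathbb E\ell_{FP}.$$

**Corollary 1.** With probability at least $1-3\delta$ over $S\sim\mathcal D^m$, the following holds if $\max\{2,\xi\}\le n\le m/2$:

$$R(\hat M)\le\Big(1+C\sqrt{\tfrac\xi n}\Big)\Big(R_S(\hat M)+C\min\Big\{\frac{K^4\alpha^3}{\mu m},\,K^2\alpha^{3/2}\sqrt{\tfrac dm}\Big\}+CK^2\alpha^{3/2}\sqrt{\tfrac\xi m}\Big).$$

*Proof.* By Bernstein's inequality, $|\alpha-\pi|\le\sqrt{2\pi\xi/m}+\xi/m$ with probability at least $1-2\delta$. If $n\ge\xi$, this implies $\pi\le C\alpha$, and then $|\alpha-\pi|\le C\alpha\sqrt{\xi/n}$. Comparing coefficients gives $R\le(1+C\sqrt{\xi/n})\,\omega L$ on all of $\mathcal M$. Now apply Theorem 1(ii). ∎

Part (i) transfers to the original scale through the same comparison.

## 3 Lower Bounds - Proof

Let $\psi(\rho)$ be the expression (2) with $d^2$ in place of $D$.

**Theorem 2.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n,d\ge n_0$, $m_-\ge n$ and $0\le b\le K^2/16$. In each case below, there are class distributions supported in the ball of radius $K$ for which the conclusion holds.

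(a) Let $\mu>0$ and $\rho\ge\psi(0)$. With probability at least $1/2$, $L_S(\hat M)\le\rho$ and $L(\hat M)-L_S(\hat M)\ge c_0\psi(\rho)$.

(b) Let $\mu>0$. With probability at least $1/2$, $L_S(\hat M)=0$ and $L(\hat M)\ge c_0\min\{\psi(0),(\ln n)^{-1/2}\}$.

(c) Let $\mu>0$, $0\le\rho\le1$ and $27\le\xi\le n$. With probability at least $e^{-\xi}$, $L_S(\hat M)\le\rho$ and $L(\hat M)-L_S(\hat M)\ge c_0(\sqrt{\rho\xi/n}+\xi/n)$.

(d) Let $\mu=0$ and $d^3\le n\le e^{c_0d}$. With probability at least $1/2$, some solution of (1) has $L_S=0$ and $L\ge c_0d^{3/2}\sqrt{\ln n}/n$.

To compare the two theorems, note that $\Psi\le\ln(e+n/d^2)\,\psi$, that $\psi(\rho)\le2\psi(0)$ for $\rho\le\psi(0)$, and that $\psi(1)=\min\{1,\beta,\sqrt{d/n}\}$. Also, $\psi(0)\le n^{-1/4}$ when $n>d^2$. Under the assumptions of part (c), it follows that:

- Theorem 1(ii) is optimal up to a constant.
- Theorem 1(i) is optimal up to a factor $O(\ln n)$.
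- Theorem 1(i) is optimal up to a constant when $d\ln n\le n\le d^2$.

Part (d) shows that the logarithm in $D$ cannot be deleted from Theorem 1. We do not determine the exact logarithmic factors for $\mu>0$ in the remaining ranges.

As in the classical construction of Ehrenfeucht et al. (1989), our distributions have one heavy point and many light ones. The additional work is to realize this pattern with triplets and to identify the solution of (1). Rescaling the features, $b$ and $\mu$, we assume $K=4$ and $b\le1$. We write $A=I-M$ and $\Lambda=64\lambda=64/(\beta n)$.

### 3.1 A Family of Distributions

Let $e_1,\dots,e_V,f,g$ be orthonormal, with $V\le d-2$. Let $\Pi$ be the projector onto the span of the $e_a$. Given $|t|\le s\le1/8$, define $h,h_0>0$ by

$$h^2=b+\tfrac{23}4-2(s+t),\qquad h_0^2=h^2-b-\tfrac s4 .$$

Both $h^2-b$ and $h_0^2$ lie in $[5,23/4]$. We use the following points, all of norm at most 4.

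- The positives are $o=0$ and *light points* $u=v+2f$, where $\Pi v=v$ and $\|v\|^2=2$. The light points have total mass $q$.
- The negatives are $w_0=h_0g-hf$, of mass $1/2$, and $w_{a,\pm}=\pm e_a/2-hf$, each of mass $1/(4V)$.

Direct substitution gives

$$\ell_{FN}(o,u,w_{a,\pm})=[2(s+t)-u^TAu]_+,\qquad\ell_{FP}(w_{a,\pm},w_0,o)=[w_{a,\pm}^TAw_{a,\pm}-s/4]_+ .\tag{5}$$

When $0\preceq A\preceq\Pi$, every other triplet has zero loss. Indeed, if the first or third point is light, the subtracted term is at least $(2+h)^2\ge16$, while the other terms total at most 9. The remaining hinge arguments have the following negative upper bounds, where $w$ is any negative.

| Triplet | Upper bound |
|---|---|
| $(o,o,w)$ | $b-h^2$ |
| $(o,u,w_0)$ | $b+6-h^2-h_0^2$ |
| $(w_0,w,o)$ | $b+1/4-h^2$ |
| $(w,w',o)$ with $w,w'\ne w_0$ | $b+1-h^2$ |

The next lemma applies to any class distributions $P_+,P_-$ on these points, true or empirical. The two losses in (5) then receive the total weights

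$$P(u)=P_+(o)P_+(u)(1-P_-(w_0)),\qquad Q_{a,\pm}=P_-(w_{a,\pm})P_-(w_0)P_+(o).$$

**Lemma 4.** Suppose that each $v$ has the form $e_a\pm e_{a'}$ with $a\ne a'$. Take weights $\theta_u\in[0,P(u)]$. Put $\kappa_a=\sum_u\theta_u\langle v,e_a\rangle^2$, and let $H$ be the off-diagonal part of $(2\Lambda)^{-1}\sum_u\theta_uvv^T$. Assume that

1. $\|H\|\le s$;
2. $4\Lambda s\le\kappa_a\le Q_{a,\pm}/4$ for all $a$ and both signs;
3. $\theta_u(2t-v^THv)=P(u)[2t-v^THv]_+$ for all $u$.

Then $A^\circ=s\Pi+H$ is the unique minimizer of $\mathbb E\ell_{FN}+\mathbb E\ell_{FP}+\Lambda\|A\|_F^2$ over $0\preceq A\preceq I$.

*Proof.* Condition 1 gives $0\preceq A^\circ\preceq\Pi$. Define $\nu_{a,\pm}$ by

$$\nu_{a,+}+\nu_{a,-}=4(\kappa_a-2\Lambda s),\qquad\nu_{a,+}-\nu_{a,-}=-\frac4h\sum_u\theta_u\langle v,e_a\rangle .$$

The sum lies in $[2\kappa_a,4\kappa_a]$. The difference has absolute value at most $2\kappa_a$, because $h\ge2$ and $\langle v,e_a\rangle\in\{0,\pm1\}$. Hence $0\le\nu_{a,\pm}\le Q_{a,\pm}$. By (5), the objective is at least

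$$\Phi(A)=\sum_u\theta_u\big(2(s+t)-u^TAu\big)+\sum_{a,\pm}\nu_{a,\pm}\big(w_{a,\pm}^TAw_{a,\pm}-s/4\big)+\Lambda\|A\|_F^2 .$$

Equality holds at $A^\circ$, by condition 3 and because $H$ has zero diagonal. The gradient of $\Phi$ at $A^\circ$ is

$$2\Lambda A^\circ-\sum_u\theta_uuu^T+\sum_{a,\pm}\nu_{a,\pm}w_{a,\pm}w_{a,\pm}^T .$$

Its $(e_a,e_{a'})$ entries, for $a\ne a'$, vanish by the choice of $H$. Its $(e_a,e_a)$ and $(e_a,f)$ entries vanish by the choice of $\nu$. It therefore equals $\zeta ff^T$, where $\zeta=h^2\sum\nu_{a,\pm}-4\sum\theta_u$.

Since $\sum\nu_{a,\pm}\ge2\sum\kappa_a=4\sum\theta_u$, we have $\zeta\ge0$. The claim follows from

$$\Phi(A)=\Phi(A^\circ)+\zeta f^TAf+\Lambda\|A-A^\circ\|_F^2.\qquad∎$$

For parts (a) and (b), the indices $a$ are the vertices of $J$ disjoint complete bipartite graphs, called *blocks*, with $\Delta$ vertices on each side. Put $N_*=\min\{n,d^2\}/64$. For an integer $\Delta\in[4N_*/d,\sqrt{N_*}]$, take $J=\lfloor N_*/\Delta^2\rfloor$. There are then $N=J\Delta^2\in[N_*/2,N_*]$ edges and $V=2J\Delta\le d/2$ vertices.

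An edge $(a,a')$, with $a$ on the left side, carries the vectors $v=e_a\pm e_{a'}$. Each edge has total mass $k/n$, where $k\ge1$ is real and $q=Nk/n\le1/64$. With $c_1=10^{-5}$, we require

$$0<t\le c_1\min\{\beta\sqrt k,\Delta^{-1/2}\},\qquad s=10t\sqrt\Delta .\tag{6}$$

A $\Delta\times\Delta$ matrix $Y$ with independent symmetric entries in $[-1,1]$ satisfies

$$\mathbb P(\|Y\|>10\sqrt\Delta)\le9^{2\Delta}e^{-25\Delta/2}\le e^{-8\Delta}.\tag{7}$$

Indeed, $\|Y\|$ is at most twice the maximum of $x^TYx'$ over pairs from a $1/4$-net of the sphere of size at most $9^\Delta$, and Hoeffding's inequality applies to each pair.

We write $\hat q$ for the fraction of sampled positives that are light, and $\hat p$ for the fraction of sampled negatives other than $w_0$.

### 3.2 Proof of (a)

Take $\Delta=\lceil4N_*/d\rceil$ and split the mass of each edge equally between its two signs.

*The population problem.* Apply Lemma 4 with $\theta_u=P(u)=(1-q)k/(4n)$. The signs cancel, so $H=0$ and conditions 1 and 3 hold. Condition 2 follows from (6):

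$$4\Lambda s\le\frac{2560c_1\sqrt{k\Delta}}n\le\kappa_a=\frac{(1-q)k\Delta}{2n}=\frac{(1-q)q}V\le\frac{1-q}{32V}=\frac{Q_{a,\pm}}4 .$$

Thus $64\min F=tq(1-q)+\Lambda s^2V$.

*An empirical competitor.* For an edge $e$, let $X_e$ be the number of its occurrences with sign $+$ minus the number with sign $-$. Call a block *good* if its matrix $(\operatorname{sign}X_e)$ has norm at most $10\sqrt\Delta$. Let $T$ be the sum of $|X_e|$ over the good blocks.

Let $H'$ be the symmetric matrix with entries $t\operatorname{sign}X_e$ on the edges of good blocks, and zero elsewhere. Then $\|H'\|\le s$, so $A=s\Pi+H'$ is feasible. By (5),

$$64\min F_S\le2t\hat p(1-\hat q)(\hat q-T/n)+\Lambda s^2V+2\Lambda Nt^2 .$$

Since $(L-L_S)(\hat M)=F(\hat M)-\min F_S\ge\min F-\min F_S$, we obtain

$$64(L-L_S)(\hat M)\ge t\big[q(1-q)-2\hat p\hat q(1-\hat q)\big]+2t\hat p(1-\hat q)\frac Tn-2\Lambda Nt^2.\tag{8}$$

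Put $G=N\sqrt k/n$. By (6), $2\Lambda Nt^2\le128c_1tG$. The bracket in (8) has absolute value at most $2|\hat q-q|+2q|\hat p-1/2|$, whose mean is at most $3\sqrt{q/n}=3G/\sqrt N$.

Next, $\mathbb EX_e^2=k$ and $\mathbb EX_e^4\le4k^2$. Hölder's inequality gives $\sqrt k/2\le\mathbb E|X_e|\le\sqrt k$. Deleting a positive changes $\sum_e|X_e|$ by at most 1, and only if that positive is light. The Efron–Stein inequality therefore gives $\operatorname{Var}\sum_e|X_e|\le nq=Nk$.

Given all the $|X_e|$, the nonzero signs are independent and uniform. By (7), the bad blocks contribute at most $e^{-8}N\sqrt k$ to the mean of $\sum_e|X_e|$.

For large $N$, the inequalities of Chebyshev and Markov now show that the following hold together with probability at least $1/2$: $T\ge N\sqrt k/4$, $\hat p(1-\hat q)\ge1/4$, $\hat q\le2q$, and the bracket is at least $-G/100$. On this event,

$$64(L-L_S)(\hat M)\ge\frac{tG}{10},\qquad64L_S(\hat M)\le64F_S(I-s\Pi)\le2t\hat q+200\Lambda Nt^2\le5tq .$$

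It remains to choose $k$ and $t$ with $tq\le\rho$ and $tG\gtrsim\psi(\rho)$.

*Case 1: $n\le d^2$.* Here $\psi(\rho)=\psi(0)=\min\{1,\beta,\sqrt{d/n}\}\le\rho$. Take $k=1$ and $t=c_1\min\{\beta,\Delta^{-1/2},\rho\}$. Both requirements hold, since $G=q\asymp1$ and $\Delta\le1+n/d$.

*Case 2: $n>d^2$.* Here $\Delta=\lceil d/16\rceil$ and $\psi(0)=\min\{\beta d^2/n,d^{3/2}/n\}$. Put $\chi=N/n\asymp d^2/n$, and let $t$ equal its upper bound in (6).

The quantity $tq=t\chi k$ is continuous and increasing in $k$, and is at most $\psi(0)\le\rho$ at $k=1$. Choose the largest $k\in[1,1/(64\chi)]$ with $tq\le\rho$. There are three possibilities.

- If $k=1/(64\chi)$, then $tG\asymp\min\{\beta,\sqrt{d/n}\}$.
- If $tq=\rho$ and $t=c_1\beta\sqrt k$, then $tG=c_1\beta\chi k=(c_1\beta\chi\rho^2)^{1/3}$, and this is at least $c_1\beta\chi$.
- If $tq=\rho$ and $t=c_1\Delta^{-1/2}$, then $tG=\sqrt{t\chi\rho}\ge t\chi$, where $t\chi\asymp d^{3/2}/n$.

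In each case, $tG$ is at least a constant times one of the entries defining $\psi(\rho)$. ∎

### 3.3 Proof of (b)

Take $k=1$, $\Delta=\lceil\max\{4N_*/d,\,6400\ln N_*\}\rceil$ and $t=c_1\min\{\beta,\Delta^{-1/2}\}$. This choice of $\Delta$ is allowed when $n_0$ is large. Give each edge $e$ a single sign $\sigma_e$, chosen independently and uniformly at random. The following four events have probability tending to 1 as $N_*$ grows.

1. *At least $\Delta/4$ edges are observed at every vertex.* Any $j$ given edges are all unobserved with probability at most $e^{-j}$. The failure probability is thus at most $V2^\Delta e^{-3\Delta/4}\le Ve^{-\Delta/20}$.
2. *In every block, the matrix of observed signs, with zeros elsewhere, has norm at most $10\sqrt\Delta$.* This follows from (7) and a union bound.
3. *We have $\hat q\le1/2$ and $1/4\le\hat p\le3/4$, and each $w_{a,\pm}$ has frequency at least $1/(8V)$.* Each $w_{a,\pm}$ has expected count at least $n/(4V)\ge8\Delta$, so Chernoff's bound applies.
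4. *At least $N/4$ edges are unobserved.* Each edge is unobserved with probability at least $1/3$. These events are pairwise negatively correlated, so Chebyshev's inequality applies.

By averaging, we can fix signs for which all four events hold with probability at least $1/2$.

Apply Lemma 4 to the empirical distributions, with $\theta_u=2\Lambda t$ for observed $u$ and $\theta_u=0$ otherwise. These weights are allowed, since an observed point has $P(u)\ge1/(8n)\ge128c_1/n\ge2\Lambda t$.

The matrix $H$ has entries $t\sigma_e$ on observed edges and zeros elsewhere. Condition 1 follows from event 2. Condition 3 holds because $v^THv=2t$ on observed edges, and $P(u)=0$ on the others. For condition 2, we use $\Delta\ge6400$ and events 1 and 3:

$$4\Lambda s=40\Lambda t\sqrt\Delta\le\frac{\Lambda t\Delta}2\le\kappa_a\le\frac\Delta{8n}=\frac q{4V}\le\frac1{256V}\le\frac{Q_{a,\pm}}4 .$$

Hence $\hat M=I-s\Pi-H$, and $L_S(\hat M)=0$ by (5). On each unobserved edge, the first loss in (5) equals $2t$. Event 4 therefore gives $64L(\hat M)\ge Nt/(8n)$.

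If $n\le d^2$, then $N\asymp n$ and $\Delta\lesssim\max\{n/d,\ln n\}$. If $n>d^2$, then $N\asymp d^2$ and $\Delta\asymp d$. The claimed bound follows in both cases. ∎

### 3.4 Proof of (c)

On a line, place positives at 0 and 1, with masses $1-q$ and $q$. Place negatives at $3$ and $3+\sqrt{9-b}$, with equal masses. A translation moves these points into the ball of radius 4.

At $M=I$, all losses $\ell_{FN}$ vanish, while each loss $\ell_{FP}$ and the regularizer are minimal over $\mathcal M$. So $\hat M=I$. The only nonzero loss is $\ell_{FP}(3,3+\sqrt{9-b},1)=5$. Writing $\hat q$ for the frequency of the point 1 among the positives, we get

$$64L(I)=5q/4,\qquad64L_S(I)\le5\hat q/4 .$$

If $\xi\ge\rho n$, take $q=\xi/(2n)$. Then $\hat q=0$ with probability $(1-q)^n\ge e^{-\xi}$, which proves the claim.

Otherwise, take $q=\rho/2$ and $\eta=\sqrt{\xi/(9qn)}$. Klein and Young (2015) show that $\mathbb P(\hat q\le(1-\eta)q)\ge e^{-9\eta^2qn}$ whenever $0<q,\eta\le1/2$ and $\eta^2qn\ge3$. These conditions hold here. So with probability at least $e^{-\xi}$, we have $L_S(I)\le\rho$ and a gap $\gtrsim\eta q\asymp\sqrt{\rho\xi/n}\ge\xi/n$. ∎

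### 3.5 Proof of (d)

Use the points of Section 3.1 with $V=d-2$, $s=1/8$ and $t=-\tau$, where $\tau=\sqrt{(\ln n)/V}$. Put $T=\lfloor c_2V^2/\ln n\rfloor$ for a small constant $c_2$. Taking $c_0$ small enough ensures $\tau\le1/8$ and $T\ge V$.

Draw $\lfloor n/\ln n\rfloor$ vectors $v_i$ independently and uniformly from $\{\pm\sqrt{2/V}\}^V$. Give each index $i$ the mass $(\ln n)/(10n)$, placed at $u_i=v_i+2f$.

An index is unobserved with probability at least $n^{-1/5}$. Since $d^2\le n^{2/3}$, negative correlation and Chebyshev's inequality show that at least $T$ indices are unobserved, with probability tending to 1. Let $\mathcal T$ be the first $T$ of them. This set is independent of the $v_i$. Define

$$H=-\tau\sum_{i\in\mathcal T}\Big(v_iv_i^T-\frac2V\Pi\Big),$$

which has zero diagonal. We use two estimates from Vershynin (2018, Theorems 4.6.1 and 2.8.1).

First, $T\ge V$ independent uniform sign vectors $z_i\in\mathbb R^V$ satisfy $\|\sum_i(z_iz_i^T-I)\|\le C\sqrt{TV}$ with probability at least $1-2e^{-V}$. This gives $\|H\|\le C\sqrt{c_2}\le s$.

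Second, a sum of $T$ independent centered variables with subexponential norm at most $C/V$ exceeds 1 in absolute value with probability at most $2\exp(-\min\{V^2/T,V\}/C')$. This is at most $2n^{-2}$ for small $c_2$. Given $v_j$, the estimate applies to the variables $\langle v_i,v_j\rangle^2-4/V$ for $i\in\mathcal T\setminus\{j\}$. By a union bound, these sums lie in $[-1,1]$ for every $j$, with probability at least $1-2/n$.

At $A=s\Pi+H$, the second loss in (5) vanishes, and the first equals

$$\tau\Big[\sum_{i\in\mathcal T}\Big(\langle v_i,v_j\rangle^2-\frac4V\Big)-2\Big]_+$$

at $u_j$. This is zero for $j\notin\mathcal T$. For $j\in\mathcal T$ it is at least $\tau/2$, because the term $i=j$ equals $4-4/V$.

Thus $L_S(I-A)=0$, so $I-A$ solves (1) when $\mu=0$. Its true risk satisfies

$$L(I-A)\gtrsim\frac{T\tau\ln n}n\asymp\frac{d^{3/2}\sqrt{\ln n}}n .$$

By averaging, some fixed choice of the $v_i$ achieves this with probability at least $1/2$. ∎

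## 4 Classification Guarantees

Compare a query with one fresh positive $x_+$ and one fresh negative $x_-$. Let $\mathcal E_{FN}$ be the probability that a positive query $x$ has $d_{\hat M}(x,x_+)\ge\|x-x_-\|$. Let $\mathcal E_{FP}$ be the probability that a negative query has $d_{\hat M}(x,x_+)\le\|x-x_-\|$.

**Corollary 2.** In the setting of Theorem 1, let $b>0$ and fix $\rho\ge0$. With probability at least $1-\delta$, every solution with $L_S(\hat M)\le\rho$ satisfies

$$\mathcal E_{FN}+\mathcal E_{FP}\le\frac{4K^2}b\Big(L_S(\hat M)+C\Big(\Psi(\rho)+\sqrt{\frac{\rho\xi}n}+\frac\xi n\Big)\Big).$$

*Proof.* Each error forces the corresponding hinge loss to be at least $b$. Hence $\mathcal E_{FN}+\mathcal E_{FP}\le4K^2L(\hat M)/b$, and Theorem 1(i) applies. ∎

These rates concern randomly drawn reference points. We make no claim about the rule that compares a query with its nearest training points.

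## References

- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Bousquet, A. Elisseeff (2002). Stability and generalization. *JMLR*.
- Q. Cao, Z.-C. Guo, Y. Ying (2016). Generalization bounds for metric and similarity learning. *Machine Learning*. arXiv:1207.5437.
- J. Chen, H. Chen, X. Jiang, B. Gu, W. Li, T. Gong, F. Zheng (2023). On the stability and generalization of triplet learning. *AAAI*. arXiv:2302.09815.
- P. Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- I. Doron-Arad, I. Mehalel, E. Mossel (2026). Online realizable regression and applications for ReLU networks. *COLT*. arXiv:2602.19172.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*.
- D. Haussler (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*.
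- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- P. Klein, N. Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Computing*.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- T. Liang, A. Rakhlin, K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- T. Nguyen-Cung, B. T. Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- T. Nguyen-Cung, B. T. Nguyen (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- K. Sridharan, S. Shalev-Shwartz, N. Srebro (2008). Fast rates for regularized objectives. *NIPS*.
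- N. Verma, K. Branson (2015). Sample complexity of learning Mahalanobis distance metrics. *NIPS*. arXiv:1505.02729.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- R. Viola, R. Emonet, A. Habrard, G. Metzler, M. Sebban (2020). Learning from few positives: a provably accurate metric learning algorithm to deal with imbalanced data. *IJCAI*, 2155–2161, and supplementary material.
- N. Zhivotovskiy, S. Hanneke (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*.
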